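# Low-Dimensional Multiclass Boosting: Codewords, Depth, and Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of low-dimensional predictors in multiclass boosting is studied. Suppose that trees of depth $T$ separate an $M$-class dataset with margin $\theta$, using the simplex codewords of dimension $M-1$. We ask how deep the trees must be when the codewords have dimension $2\le d\le M-2$. For small margins, the worst-case depth is shown to be
$$\frac{M(M-1-d)}{d}\;T\log\frac1\theta$$
for every such $d$, up to factors logarithmic in $M$. The lower bound holds for all codewords, losses, and numbers of boosting iterations. The upper bound uses an explicit codeword set built from polygons. Without a margin assumption, the loss of a single dimension can raise the required depth from one to linear in the number of features. It also prevents every analytic predictor from implementing the Bayes rule for Gaussian classes with common covariance and affinely independent means.

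**Keywords:** Multiclass Boosting, Codewords, Predictor Dimension, Decision Trees, Threshold Degree.

## 1. Introduction

Multiclass boosting combines weak learners into a vector-valued predictor, and labels an example by the class codeword best aligned with the prediction. In the MCBoost formulation of Saberian and Vasconcelos (2019), the dimension $d$ of this predictor is a design parameter. These authors showed that $d=M-1$ suffices for maximum margin capacity and noted that, given rich enough weak learners, any problem can be solved with $d=2$. In their experiments with shallow trees, accuracy often stopped improving well before $d=M-1$.

Margin capacity measures the price of a small dimension when the predictor is unconstrained. By this measure the price can be very low. For even $M$, the $M$ signed coordinate vectors of $\mathbb R^{M/2}$ have capacity $1/2$, against $M/(2(M-1))$ for the simplex. A boosted predictor, however, is confined to the span of its weak learners. This raises a question that does not appear to have been asked: *how much stronger must the weak learners become when the predictor loses dimensions?*

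In this work, we answer the question for decision trees, up to logarithmic factors and for every $d$. Each of the first missing dimensions costs about $T\log(1/\theta)$ levels of depth. Once $d\le M/2$, the product of dimension and depth stays at about $M^2T\log(1/\theta)$. Thus halving the dimension sacrifices only a fraction $1/M$ of the capacity, but can multiply the required depth by about $M\log(1/\theta)$.

Section 2 discusses prior work, and Section 3 states the main result. Section 4 describes codewords that attain it. Section 5 presents the lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2. Related work

Two lines of research bear on the question.

### 2.1. Low-dimensional codewords

Short output codes go back at least to Dietterich and Bakiri (1995). Their capacity has recently been studied under the name of softmax codes (Jiang et al., 2024; Alcala et al., 2026), with unconstrained predictors. Convex losses need $M-1$ dimensions to be consistent for all label distributions (Ramaswamy and Agarwal, 2016), but this obstruction disappears under low noise (Zhang and Scott, 2023; Nueve et al., 2024). The softmax bottleneck (Yang et al., 2018) limits the probabilities that can be represented, while two dimensions suffice for the top class (Godey and Artzi, 2026). Our bounds concern only the top class, and the data are noiseless.

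The closest work in spirit is that of Daniely et al. (2012), who compared the approximation errors of multiclass architectures. Their lower bound for output codes assumes binary outputs and a random assignment of codewords to classes. We allow real outputs, and codewords optimized for the data.

### 2.2. Polynomial representations

On binary features, combinations of trees of depth $\Delta$ are polynomials of degree $\Delta$. Minsky and Papert (1969) showed that the intersection of two halfspaces is not the sign of a polynomial of bounded degree. Beigel et al. (1995) obtained logarithmic upper bounds for majorities from the rational approximation of Newman (1964). Improving on O'Donnell and Servedio (2010), Sherstov (2013a,b) proved the optimal bounds $\Omega(\log n)$ for two majorities and $\Omega(n)$ for two general halfspaces on $n$ bits.

These results give lower bounds for special codeword sets, such as the square, where a union of classes is recognized by the sign of one linear function of the predictor. They do not cover arbitrary codewords or give the dependence on $M$ and $d$.

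Our proofs borrow several ideas. The construction uses Newman's polynomial in the manner of Beigel et al. The parity argument of Lemma 3 is a quantitative relative of the classical proof that an orthant of $\mathbb R^n$ cannot be defined by fewer than $n$ strict polynomial inequalities (see Andradas et al., 1996). Lemma 2 adapts the maximization device of Bang (1951). We also use barycentric spanners (Awerbuch and Kleinberg, 2008), and prove a robust form of the multiplicity Schwartz–Zippel lemma of Dvir et al. (2013).

## 3. Dimension and depth

Logarithms are to base two. In the statements of results, $c$ and $C$ are positive absolute constants.

### 3.1. Predictors and trees

Given codewords $y^1,\dots,y^M\in\mathbb R^d$, the margin of a predictor $f$ on an example $x$ of class $k$ is
$$\tfrac12\min_{l\ne k}\langle f(x),y^k-y^l\rangle .$$
The predictor *separates* a finite dataset if all margins are positive. As in Saberian and Vasconcelos (2019), $\mathcal S(M,d)$ denotes the codeword sets of unit vectors that sum to zero.

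Each node of a decision tree compares one feature with a threshold. Let $V_T$ be the linear span of the real-valued trees of depth at most $T$. A predictor has *depth $T$* if its coordinates lie in $V_T$. This covers every output of either MCBoost algorithm run with such trees. Attaching one tree to the leaves of another multiplies their values, so a polynomial of degree $D$ in elements of $V_T$ lies in $V_{DT}$.

**Definition 1** *A dataset is $(T,\theta)$-separable if some predictor of depth $T$ has norm at most one and margin at least $\theta$ on every example, with respect to the regular simplex codewords in $\mathbb R^{M-1}$.*

**Definition 2** *The required depth $\Delta(M,d,T,\theta)$ is the least $\Delta$ such that every $(T,\theta)$-separable dataset is separated by a predictor of depth $\Delta$, for some codeword set in $\mathcal S(M,d)$. The codewords may depend on the dataset.*

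### 3.2. The trade-off

For $d\ge M-1$, the required depth is at most $T$. The main result covers the remaining dimensions.

**Theorem 1** *For every $M\ge4$ there is $\theta_0(M)>0$ such that, for $2\le d\le M-2$, $T\ge1$, and $\theta\le\theta_0(M)$,*
$$\frac{c}{\log d}\cdot\frac{M(M-1-d)}{d}\;\le\;\frac{\Delta(M,d,T,\theta)}{T\log(1/\theta)}\;\le\;C\log(M-d)\cdot\frac{M(M-1-d)}{d}.$$

**Proof** The upper bound is Theorem 2. The lower bound follows from Lemma 1 and Theorem 5. ■

From here on, $2\le d\le M-2$, and $m=M-1-d$ is the number of missing dimensions. Table 1 lists the main regimes.

*Table 1: Required depth for small $\theta$, up to factors logarithmic in $M$.*

| Dimension | Depth |
|---|---|
| $d=M-2$ | $T\log(1/\theta)$ |
| $d=M-1-m$, with $m\le M/2$ | $m\,T\log(1/\theta)$ |
| $d\le M/2$ | $(M^2/d)\,T\log(1/\theta)$ |

## 4. Codewords for shallow trees

A group of $g$ classes can be placed on a regular polygon, which saves $g-3$ dimensions. We spread the $m$ missing dimensions over as many polygons as possible, and give every other class a dimension of its own.

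**Theorem 2** *There is an explicit codeword set in $\mathcal S(M,d)$ with which, for all $T\ge1$ and $\theta\le1/2$, every $(T,\theta)$-separable dataset is separated by a predictor of depth at most*
$$C\log(m+1)\,\frac{Mm}{d}\,T\log\frac1\theta .$$

**Proof** See Appendix A. ■

Comparing two scores takes a rational function of degree about $\log(1/\theta)$. Putting all comparisons over a common denominator would cost a factor $M^2$. The construction avoids this in two ways. Each polygon signals by a sign whether it contains the winner, and so clears only its own denominators. The classes outside the polygons are never compared explicitly with each other. Their scores pass through one polynomial that is increasing in the relevant range.

## 5. Lower bounds

In this section, codewords are arbitrary vectors of $\mathbb R^d$.

### 5.1. Selectors

The problem reduces to one about polynomials. Let $\Gamma_L=2^{-L}\mathbb Z\cap[-1,1]$.

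**Definition 3** *Polynomials $u_1,\dots,u_M$ in $s\in\mathbb R^M$ form a selector of precision $L$ if $u_k(s)>u_l(s)$ for all $l\ne k$ whenever $s\in\Gamma_L^M$ has unique largest coordinate $s_k$. Its degree is the largest total degree of the $u_k$. Its dimension is that of the span of the differences $u_k-u_l$.*

**Lemma 1** *For $\theta\le1/(16M^2)$, there are an integer $L\ge\frac12\log(1/\theta)$ and a $(T,\theta)$-separable dataset with the following property. If a $d$-dimensional predictor of depth $\Delta$ separates it, then there is a selector of precision $L$, dimension at most $d$, and degree at most $\Delta/T$.*

**Proof** See Appendix B.1. ■

For $T=1$ the dataset is a plurality vote: each class has a block of bits, and the block with the most ones wins.

### 5.2. The first missing dimension

The selector $u_k=s_k$ has degree one and dimension $M-1$. Any linear relation among its differences would be expensive.

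**Theorem 3** *A selector of precision $L$ and dimension at most $d$ has degree at least $cL/\log d$.*

**Proof** See Appendix C.2. ■

The proof finds magnitudes of the variables at which two terms of the relation are dominated by the same monomial. The sign of a monomial is a parity, and a parity cannot express that at least one of two classes beats a third.

**Corollary 1** *If $\theta\le1/(16M^2)$, then $\Delta(M,d,T,\theta)\ge cT\log(1/\theta)/\log d$. Moreover, for $n\ge CM$ there is a dataset with $n$ binary features that stumps separate in dimension $M-1$, but that requires depth $cn/(M\log d)$ in dimension $d$.*

**Proof** The first claim follows from Lemma 1 and Theorem 3. For the second, see Appendix B.2. ■

Trees of depth $n$ represent every function of $n$ bits. Hence, for fixed $M$, one missing dimension can take the depth from one to within a constant factor of the largest possible. On continuous domains, no polynomial degree is enough.

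**Theorem 4** *Let $s_1,\dots,s_M$ be affine functions on $\mathbb R^n$ such that the $s_k-s_M$, $k<M$, have linearly independent gradients. For any real analytic $f:\mathbb R^n\to\mathbb R^d$ and any codewords, the rules $\arg\max_k\langle f(x),y^k\rangle$ and $\arg\max_k s_k(x)$, with ties broken by index, differ on a nonempty open set.*

**Proof** See Appendix C.3. ■

The hypothesis holds for the Bayes rule of Gaussian classes with common covariance and affinely independent means. The conclusion covers finite ensembles of polynomials, Gaussian kernels, or sigmoid networks. Analyticity matters: the piecewise linear predictor $\sum_k\max(0,s_k-\max_{l\ne k}s_l)\,y^k$ is correct, away from ties, for any distinct unit codewords.

### 5.3. Many missing dimensions

**Theorem 5** *For $L\ge L_0(M)$, a selector of precision $L$ and dimension at most $d$ has degree at least $c\,MmL/(d\log d)$.*

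**Proof** See Appendix D. ■

The proof has three steps. First, where the coordinates in a set $A$ are tied, the score differences within $A$ nearly vanish to order about $(|A|-d)L$. This settles the case where $d$ is a constant fraction of $M$. Second, since the differences span only $d$ dimensions, one of them nearly vanishes on a constant fraction of all ties of $32d$ coordinates. Third, a polynomial with so many near-zeros of high order must have large degree.

## 6. Conclusion

We have determined, up to logarithmic factors, how tree depth compensates for predictor dimension in multiclass boosting. The dimension $M-1$ is a threshold for representation: margin capacity barely changes across it, while the required depth becomes unbounded.

The results concern exact separation in the worst case, so they do not conflict with the good average accuracy observed in small dimensions. They do not bound the number of boosting iterations. It remains open to remove the logarithmic gap in Theorem 1, to find the trade-off for margins above $\theta_0(M)$, and to decide whether max-min distance codewords attain it.

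## References

J. Alcala, R. Andreeva, V. Kobzar, D. Mixon, S. Na, S. Sule, and Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

C. Andradas, L. Bröcker, and J. Ruiz. *Constructible Sets in Real Geometry*. Springer, 1996.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

T. Bang. A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2, 1951.

R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50, 1995.

A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. In *Neural Information Processing Systems*, 2012.

T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, 2, 1995.

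Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM Journal on Computing*, 42, 2013.

N. Godey and Y. Artzi. Lost in backpropagation: The LM head is a gradient bottleneck. arXiv:2603.10145, 2026.

J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, and Z. Zhu. Generalized neural collapse for a large number of classes. In *International Conference on Machine Learning*, 2024.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

D. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

R. O'Donnell and R. Servedio. New degree bounds for polynomial threshold functions. *Combinatorica*, 30, 2010.

H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

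M. Saberian and N. Vasconcelos. Multiclass boosting: Margins, codewords, losses, and algorithms. *Journal of Machine Learning Research*, 20, 2019.

A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42, 2013a.

A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 33, 2013b. arXiv:0910.4224.

Z. Yang, Z. Dai, R. Salakhutdinov, and W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. In *International Conference on Learning Representations*, 2018.

J. Zhang and C. Scott. Label embedding via low-coherence matrices. arXiv:2305.19470, 2023.

## Appendix A. Proof of Theorem 2

### A.1. Codewords

Let $r=\min(m,\lfloor(d+1)/3\rfloor)$, so that $r\ge\min(m,d/4)$. Choose a set $S$ of $n=m+3r$ classes, noting that $4\le n\le4m$. Split it into groups $G_1,\dots,G_r$ of sizes $3+\lfloor m/r\rfloor$ or $3+\lceil m/r\rceil$. Call the other $\sigma=d+1-3r$ classes *single*.

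We place one center for each group and each single class in $\mathbb R^{r+\sigma-1}$.

- The single classes, if any, receive unit vectors with mutual inner products $-1/\sigma$. These are linearly independent, and their sum has norm one.
- Groups $2,\dots,r$ receive short nonzero vectors $b_2,\dots,b_r$ in further orthogonal directions.
- The center $b_1$ is chosen so that the centers, weighted by their numbers of classes, sum to zero.

The centers are affinely independent, and all $\|b_i\|<1$ if $b_2,\dots,b_r$ are short enough.

Add one orthogonal plane for each group, for a total dimension of $3r+\sigma-1=d$. Let $z^k$, $k\in G_i$, be the vertices of a regular polygon on the unit circle of the $i$th plane. Set $y^k=b_i+\sqrt{1-\|b_i\|^2}\,z^k$, and let each single class have its center as codeword. This set is in $\mathcal S(M,d)$. By affine independence, any scores of the form
$$A_i+\langle F_i,z^k\rangle\quad(k\in G_i),\qquad A'_l\quad(l\text{ single})\tag{1}$$
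are realized, up to a common additive term, by a predictor that is linear in $(A_i,F_i,A'_l)$.

### A.2. Scores of the groups

Let $v_k\in V_T$ be half the inner product of the given predictor with the $k$th simplex codeword. On an example of class $j$, all $|v_k|\le1/2$ and $v_j\ge v_k+\theta$ for $k\ne j$. We build scores of the form (1) that are polynomials in $v$.

Let $\ell=\lceil\log(2/\theta)\rceil$ and $p(x)=\prod_{i=0}^{\ell}(x+2^{-i})$. For $x\in[\theta/2,1]$, every factor of $|p(-x)|/p(x)$ is at most one, and a factor with $2^{-i}\le x\le2^{1-i}$ is at most $1/3$. Let $e$ be the least integer with $\epsilon=9^{-e}\le n^{-3}$, and put
$$\pi(x)=p(x)^{2e},\qquad\omega(x)=\pi(x)+\pi(-x)>0 .$$
Since also $|p'(-x)|\le p'(x)$, we have
$$\pi(-x)\le\epsilon\,\pi(x),\qquad|\pi'(-x)|\le3\epsilon\,\pi'(x)\qquad(\theta/2\le x\le1).\tag{2}$$

For $k\in S$, let $w_k=\prod_{l\in S\setminus\{k\}}\pi(v_k-v_l)/\omega(v_k-v_l)$. Let $Q_i$ be the product of $\omega(v_k-v_l)$ over the pairs $\{k,l\}\subset S$ that meet $G_i$. Define the polynomials
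$$U_k=Q_i\Big(\sum_{l\in G_i}w_l-\frac12+\Big\langle\sum_{l\in G_i}w_lz^l,\;z^k\Big\rangle\Big),\qquad k\in G_i .$$

Suppose the true class $j$ is in $S$. By (2), $w_j\ge1-n\epsilon$ and the other weights are at most $\epsilon$. Since $n\epsilon\le1/16$, all scores in groups not containing $j$ are negative. In the group of $j$, the vector $F=\sum_lw_lz^l$ is within $2n\epsilon$ of $z^j$. Hence $U_j>0$ and, for any other $k$ in this group,
$$\langle F,z^j-z^k\rangle\ge1-\cos(2\pi/n)-4n\epsilon\ge8n^{-2}-4n^{-2}>0 .$$
So $U_j$ is positive and is the unique largest of the $U_k$.

### A.3. Scores of the single classes

Let $v^*=\max_{k\in S}v_k$ and
$$\Pi(x)=\prod_{k\in S}\pi(x-v_k),\qquad\psi(x)=\Pi(x)-\frac12\prod_{k\in S}\omega(x-v_k).$$
For arguments in $[-1/2,1/2]$, this polynomial has three properties.

1. If $x\le v^*-\theta/2$, then $\psi(x)<0$, by (2).
2. If $x\ge v^*+\theta/2$, then $\psi(x)\ge\Pi(x)/3>0$ and $\psi'(x)\ge\Pi'(x)/3>0$. This follows from (2) and $(1+3\epsilon)^n\le4/3$.
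3. If $|x-v^*|<\theta/2$ and $x'\ge v^*+\theta$, then $\psi(x)<\psi(x')$. Indeed, $|x-v_k|\le x'-v_k$ for all $k\in S$, and $|x-v^*|\le(x'-v^*)/2$. The last factor of $p$ gives $p(y/2)\le\frac34p(y)$ for $y\ge\theta$. Thus $\psi(x)\le\Pi(x)/2\le\frac9{32}\Pi(x')<\psi(x')$.

Give a single class $l$ the score $\psi(v_l)$, and a class $k\in S$ the score $\kappa U_k$, with $\kappa>0$. If the true class is in $S$, all single scores are negative and the decision is correct. If it is single, its score is positive and exceeds the other single scores. For small $\kappa$, it also exceeds every $\kappa U_k$ throughout the finite dataset.

All scores have degree at most $2e(\ell+1)\,n\max_i|G_i|$ in $v$. Since $e=O(\log(m+1))$, $n\le4m$, and $|G_i|\le5+4m/d=O(M/d)$, the theorem follows. ■

## Appendix B. Reductions to selectors

We use the symmetrization lemma of Minsky and Papert (1969). If a polynomial in several blocks of bits is averaged over all inputs with given block sums, the result is a polynomial in these sums, of no larger total degree.

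### B.1. Proof of Lemma 1

Let $L$ be the largest integer with $2^{-L-1}/(M-1)\ge\theta$. Then $L>\log(1/\theta)-\log(4M)\ge\frac12\log(1/\theta)$.

Give each class $2^{L+1}$ blocks of $T$ features with values $\pm1$. Let $s_k\in\Gamma_L$ be the average of the block products of class $k$. The dataset consists of all inputs for which $s$ has a unique largest coordinate, labeled by that coordinate. With simplex codewords, $\frac1M\sum_ks_ky^k$ is an average of trees of depth $T$ with unit vectors at the leaves. Its margin on class $k$ is $\min_{l\ne k}(s_k-s_l)/(2(M-1))\ge\theta$.

Now take a separating predictor of dimension $d$ and depth $\Delta$. Its class scores are multilinear polynomials of degree at most $\Delta$. Average them over the inputs with given $s$. A monomial containing a nonempty proper part of a block averages to zero. Every other monomial is a product of at most $\Delta/T$ block products. By symmetrization, the averages are polynomials in $s$ of degree at most $\Delta/T$. Averaging preserves both the strict inequalities and the linear relations among the scores. ■

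### B.2. Proof of Corollary 1

We use Theorem 4.3 of Sherstov (2013b, arXiv version). There is an absolute $a>0$ such that, for every $b$ and $L=\lfloor ab\rfloor$, there are integers $w_1,\dots,w_b\in[0,2^{L+1})$ with the following property. For each integer $j$, the set $\{x\in\{0,1\}^b:\langle w,x\rangle\equiv j \pmod{2^{L+1}}\}$ carries a distribution $\mu_j$, and each polynomial of degree at most $L$ has the same mean under all $\mu_j$.

Let $b=\lfloor n/(2M)\rfloor$. Give class $k$ two blocks $x,x'$ of $b$ bits, and let
$$s_k=2^{-L}\Big(\langle w,x\rangle-2^{L+1}\sum_ix'_i\Big).$$
The dataset consists of the inputs for which $s\in\Gamma_L^M$ has a unique largest coordinate. Since $s$ is linear, stumps separate it with simplex codewords.

Suppose a $d$-dimensional predictor of depth $\Delta\le L$ separates it. Given $s$, sample the blocks of each class independently. Draw $x$ from $\mu_{2^Ls_k}$, and draw $x'$ uniformly with sum $(\langle w,x\rangle-2^Ls_k)/2^{L+1}$, which is an integer in $[0,b]$.

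Averaging the class scores over the blocks $x'$ gives polynomials of degree at most $\Delta$ in the blocks $x$ and in $s$. The relevant moments of $x$ do not depend on $s$, so averaging over $x$ gives a selector of degree at most $\Delta$. By Theorem 3, $\Delta\ge cL/\log d$. This also holds if $\Delta>L$. ■

## Appendix C. Dominant monomials

Let $K=70d$ and $\tau=\lceil\log(16K^2)\rceil=O(\log d)$. Write $P[\beta]$ for the coefficient of $t^\beta$ in $P$, and $|\beta|$ for the $\ell_1$ norm.

A sequence $h:\mathbb Z_{\ge0}\to\mathbb R$ has a *corner of slope $a$ at $x$* if $h(x')\ge h(x)+a(x'-x)+\tau|x'-x|$ for all $x'$. By inspection of its increments, the convex sequence
$$h_{b,\nu}(x)=\sum_{i=0}^{x-1}\big(b+\tau(2\min(i,\nu)+1)\big)\tag{3}$$
has a corner of slope $b+2\tau x$ at every $x\le\nu$.

### C.1. Two lemmas

**Lemma 2** *Let $P_1,P_2,\dots$ be finitely many polynomials, not all zero, in at most $K$ variables. Let $h(\beta)=\sum_jh_j(\beta_j)$, and let $(k,\alpha)$ maximize $|P_k[\alpha]|2^{h(\alpha)}$. Suppose each $h_j$ has a corner of slope $a_j$ at $\alpha_j$. Then, on the box $2^{a_j}\le|t_j|\le2^{a_j+1}$ and for every $l$,*
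$$|P_l(t)-P_l[\alpha]t^\alpha|<|P_k[\alpha]t^\alpha|/K .$$

**Proof** Maximality and the corners give
$$|P_l[\beta]|\le|P_k[\alpha]|\,2^{-\langle a,\beta-\alpha\rangle-\tau|\beta-\alpha|}.$$
On the box, $|t^{\beta-\alpha}|\le2^{\langle a,\beta-\alpha\rangle+|\beta-\alpha|}$. Thus $|P_l[\beta]t^\beta|\le|P_k[\alpha]t^\alpha|\,x^{|\beta-\alpha|}$, where $x=2^{1-\tau}\le1/(8K^2)$. Finally, $\sum_{\beta\ne\alpha}x^{|\beta-\alpha|}\le(1+3x)^K-1<1/K$. ■

**Lemma 3** *Let $g_1,\dots,g_n$ be polynomials in $t_1,\dots,t_n$ with $\sum_kc_kg_k=0$. Suppose that Lemma 2 applies to $P_k=c_kg_k$. Then one of the following fails at some point with all $|t_j|\in\{2^{a_j},2^{a_j+1}\}$.*

1. *If all coordinates of $t$ are negative, then $g_k(t)\le0$ for all $k$.*
2. *If $t_k$ is positive and is the unique largest coordinate, then $g_k(t)\ge0$.*

**Proof** Assume both hold, and let $(k,\alpha)$ be the maximizer. The coefficients $P_l[\alpha]$ sum to zero, so some $l\ne k$ has $|P_l[\alpha]|\ge|P_k[\alpha]|/K$. By Lemma 2, $g_k$ and $g_l$ are nonzero on the box, and each has the sign of $t^\alpha$ up to a fixed factor.

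Take one of the stated points with all coordinates negative and $|t_k|\ne|t_l|$. There $g_k,g_l<0$. Flipping the sign of $t_k$ makes $g_k$ positive, so $\alpha_k$ is odd. Likewise $\alpha_l$ is odd. Flipping both therefore leaves $g_k,g_l<0$, which contradicts the second property. ■

The same proofs apply to power series that converge absolutely on the box, provided the maximizer exists.

### C.2. Proof of Theorem 3

Let the selector have degree $D$. Set $s_M=0$, $s_k=t_k$ for $k\le d+1$, and all other coordinates to $-1$. The $d+1$ polynomials $g_k(t)=u_k-u_M$ are nonzero and satisfy a nontrivial relation $\sum_kc_kg_k=0$.

Take every $h_j=h_{-L,D}$. Lemma 2 applies, with integer slopes in $[-L,2\tau D-L]$. If $2\tau D<L$, the points of Lemma 3 have coordinates in $\Gamma_L$, where both of its properties hold. This is a contradiction, so $D\ge L/(2\tau)$. ■

### C.3. Proof of Theorem 4

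Suppose the rules agree on a dense set. Use affine coordinates that include $t_k=s_k-s_M$ for $k<M$, and let $g_k=\langle f,y^k-y^M\rangle$. No $g_k$ vanishes identically, since class $M$ would then never be predicted.

Fix all coordinates except $t_1,\dots,t_{d+1}$, with the remaining $t_k$ negative, so that none of $g_1,\dots,g_{d+1}$ becomes identically zero. Analyticity allows this. By continuity, both properties in Lemma 3 hold everywhere.

Take a nontrivial relation $\sum_{k\le d+1}c_kg_k=0$ and expand its terms at $t=0$. Let $\nu$ be the least degree of a nonzero coefficient, and take every $h_j=h_{-L,\nu}$. The coefficients grow at most exponentially with the degree. Hence, for large $L$, the maximizer in Lemma 2 exists and has $|\alpha|=\nu$, and the box lies in the domain of convergence. This contradicts Lemma 3. ■

## Appendix D. Proof of Theorem 5

Let the selector have degree $D$. We may assume $D\le M^2L$, and we take $L$ large in terms of $M$. Write $X\lesssim Y$ when $X\le2^{C_ML\log L}\,Y$ for a constant $C_M$ depending only on $M$. Put
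$$\lambda=\lfloor L/8\rfloor,\qquad\mu=\lfloor\lambda/(8\tau)\rfloor,\qquad\eta=2^{-\lambda\mu}.$$
Since $\lambda\mu$ grows like $L^2$, a quantity that is $\lesssim\eta$ is eventually smaller than one that is $\gtrsim1$.

Let $\|P\|$ be the sum of the absolute coefficients of $P$, and let $P[\alpha;z]$ be the coefficient of $t^\alpha$ in $P(z+t)$. We use two standard facts.

**Interpolation.** Let $P$ have degree at most $D$ in at most $M$ variables. Let $X$ be a product of sets of $D+1$ points of $[-D-1,D+1]$, spaced at least $1/(4D)$ apart. Lagrange's formula gives $\|P\|\lesssim\max_X|P|\lesssim\|P\|$.

**Spanners.** A finite family in a space of dimension at most $d$ contains at most $d$ members that express every member with coefficients in $[-1,1]$. To see this, take a basis of maximum volume and apply Cramer's rule.

### D.1. Vanishing at ties

**Lemma 4** *Let $A$ be a set of classes with $d+3\le|A|\le K$, let $o\in A$, and put $n_A=|A|-d-2$. Fix $s_o\in\Gamma_L\cap[0,\frac12]$ and $s_k\in\Gamma_L\cap[-1,-\frac12]$ for $k\notin A$. For $k\in A\setminus\{o\}$, write $s_k=s_o+t_k$ and $g_k(t)=u_k-u_o$. Then $D\ge n_A\mu$, and*
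$$|g_k[\beta]|\le\eta\max_l\|g_l\|\qquad\text{whenever }|\beta|\le n_A\mu/7 .\tag{4}$$

**Proof** Let $B$ index a spanner of the $g_k$, so that $g_k=\sum_{l\in B}\gamma_{kl}g_l$ with $|\gamma_{kl}|\le1$. Let $U$ be the set of remaining indices. Then $|U|\ge n_A+1$. Set $b_j=-7\lambda$ for $j\in B$ and $b_j=-4\lambda$ for $j\in U$. Using (3), define
$$h_j=h_{b_j,2\mu},\qquad H_j(x)=h_j(x)+\lambda\max(x-\mu,0).$$
Each $H_j$ is convex, with $H_j(0)=0$ and integer increments in $[b_j,b_j+2\lambda)$. Write $H(\beta)=\sum_jH_j(\beta_j)$. Let $(k^*,\alpha)$ maximize $|g_k[\alpha]|2^{H(\alpha)}$, and let $Z>0$ be the maximum. Call $j$ *hot* if $\alpha_j>\mu$, and *cold* otherwise.

We claim that at least $n_A$ indices are hot. Given this, $D\ge|\alpha|\ge n_A\mu$, and (4) follows from
$$|g_k[\beta]|\le|g_{k^*}[\alpha]|\,2^{H(\alpha)-H(\beta)}\le\|g_{k^*}\|\,2^{-2\lambda|\alpha|+7\lambda|\beta|}.$$
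To prove the claim, suppose that at most $n_A-1\le|U|-2$ indices are hot.

*Step 1: fixing the hot variables.* For hot $j$, let $a_j=H_j(\alpha_j+1)-H_j(\alpha_j)$ and $\ell_j(x)=H_j(\alpha_j)+a_j(x-\alpha_j)$. By convexity, $\ell_j\le H_j$. Define the norm
$$N(P)=Z^{-1}\max_\beta|P[\beta]|\,2^{\sum_{\rm cold}h_j(\beta_j)+\sum_{\rm hot}\ell_j(\beta_j)}.$$
Then $N(g_k)\le1$ for all $k$, and $N(g_{k^*})=1$. A term of $g_k$ with a cold exponent above $2\mu$ has weight at most $\eta$ in this norm.

Given integers $\xi_j$ with $1\le|\xi_j|\le D+1$, let $P^\xi$ be the result of setting $t_j=2^{a_j}\xi_j$ for all hot $j$. Define
$$N_\xi(P)=Z^{-1}2^{\sum_{\rm hot}\ell_j(0)}\max_\beta|P^\xi[\beta]|\,2^{\sum_{\rm cold}h_j(\beta_j)}.$$
Apply interpolation to each $P^\xi[\beta]$, as a polynomial in $\xi$. For any prescribed signs of the $\xi_j$, this gives
$$N(P)\lesssim\max_\xi N_\xi(P)\lesssim N(P).\tag{5}$$
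Likewise, the terms of $g_k^\xi$ with an exponent above $2\mu$ have weight $\lesssim\eta$ in $N_\xi$.

Consider any family $c_kg_k$ with $|c_k|\le K$ and $\max_kN_\xi(c_kg_k)\gtrsim1$. The term attaining this maximum has all exponents at most $2\mu$, where the $h_j$ have corners. So Lemma 2 applies to the $c_kg_k^\xi$.

The points used below have cold coordinates at the ends of the resulting box. All their coordinates, hot or cold, lie in $2^{-L}\mathbb Z$. Those in $B$ have magnitude at most $(D+1)2^{-5\lambda}<2^{-4\lambda}$, and those in $U$ have magnitude in $[2^{-4\lambda},1/2]$. The selector property therefore applies at these points.

*Step 2: at most one cold index of $U$ has small norm.* Since $N(g_{k^*})=1$, some $l\in B$ has $N(g_l)\ge1/d$. Prescribe $\xi_l>0$ if $l$ is hot, and all other $\xi_j<0$. By (5), we can choose such a $\xi$ with $N_\xi(g_l)\gtrsim1$. Also by (5), there is $\delta\gtrsim1$ such that $N(g_k)<\delta$ implies $N_\xi(g_k)\le N_\xi(g_l)/4$.

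Suppose that two cold indices $i,j\in U$ have $N(g_i),N(g_j)<\delta$. Apply Lemma 2 to $g_l^\xi,g_i^\xi,g_j^\xi$. On the box, $g_l$ has the sign of a fixed monomial term, and $|g_l|>|g_i|,|g_j|$.

Take a point with $t_l>0$, all other coordinates negative, and $|t_i|\ne|t_j|$. Class $l$ wins, so $g_l>0$. If we flip $t_i$, or $t_j$, or both, then class $i$ or $j$ wins. In each case $g_l<\max(g_i,g_j)$, which forces $g_l<0$. No monomial changes sign under all three flips, so this is impossible.

*Step 3: a relation among cold indices.* Let $U'$ consist of the cold $k\in U$ with $N(g_k)\ge\delta$. By Step 2 and our supposition, $|U'|$ exceeds the number of hot indices in $B$. Hence there are $c_k$, $k\in U'$, with $\max_k|c_k|=1$ and $\sum_{k\in U'}c_k\gamma_{kl}=0$ for every hot $l\in B$.

Put $c_l=-\sum_{k\in U'}c_k\gamma_{kl}$ for $l\in B$, and let the other coefficients be zero. Then $\sum_kc_kg_k=0$ involves only cold indices, with $|c_k|\le K$ and $\max_kN(c_kg_k)\ge\delta$. By (5), we can choose $\xi$ with all entries negative and $\max_kN_\xi(c_kg_k)\gtrsim1$. Lemma 3, applied in the cold variables, now contradicts the selector property. This proves the claim. ■

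Call $P$ *$\nu$-flat on $A$* if $|P[\alpha;z]|\lesssim\eta$ whenever $z\in\{1,\dots,M\}^M$ is constant on $A$ and $\sum_{k\in A}\alpha_k\le\nu$. Flatness on a set implies flatness on its supersets. Let $\operatorname{diam}A=\max_{i,j\in A}\|u_i-u_j\|$. For $A$ as in Lemma 4 and $i,j\in A$,
$$(u_i-u_j)/\operatorname{diam}A\quad\text{is }(n_A\mu/7)\text{-flat on }A.\tag{6}$$
To see this, regard $g_k[\beta]$ as a polynomial in $s_o$ and the coordinates outside $A$. By (4) and interpolation, its norm is $\lesssim\eta\operatorname{diam}A$ when $|\beta|\le n_A\mu/7$. The terms with larger $|\beta|$ do not contribute to the Taylor coefficients in question.

### D.2. One polynomial for many ties

**Lemma 5** *If $M>70d$, there are a set $I$ of $M-2$ classes and a polynomial $P$, of degree at most $D$ and norm at least $1/3$, that is $(d\mu/2)$-flat on at least a quarter of the subsets of $I$ of size $32d$.*

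**Proof** Among the closed balls centered at one of the $u_k$ and containing at least $M/2$ of them, choose one of least radius $\rho>0$. Let $u_o$ be its center and $J$ its set of classes. Define
$$r_i=\max(\rho,\|u_i-u_o\|),\qquad W_{ij}=\frac{u_i-u_j}{\max(r_i,r_j)}.$$

For each $i$, at least $M/2$ indices $j$ have $\|W_{ij}\|\ge1/3$. If $r_i\ge2\rho$, every $j\in J$ qualifies. If $r_i<2\rho$, minimality of $\rho$ gives at least $M/2$ indices with $\|u_i-u_j\|\ge\rho$, and for these $\max(r_i,r_j)\le3\|u_i-u_j\|$.

Draw $16d+1$ disjoint ordered pairs of classes uniformly at random. Let $A$ be the union of the first $16d$ pairs, and let $(i,j)$ be the last. Consider three events.

1. $\|W_{ij}\|\ge1/3$. This has probability at least $1/2$.
2. $W_{ij}$ is a combination of the polynomials $W$ of the other pairs, with coefficients in $[-1,1]$. Only members of a spanner can lack this property. By exchangeability, it fails with probability at most $d/(16d+1)$.
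3. $|A\cap J|\ge8d$. This count has mean at least $16d$ and variance at most $8d$. By Chebyshev's inequality, it fails with probability at most $1/16$.

All three hold with probability at least $1/4$. When they do, apply (6) to the set $(A\cap J)\cup\{k,l\}$, for each of the first $16d$ pairs $(k,l)$. This set has between $8d$ and $32d$ elements, and diameter at most $2\max(r_k,r_l)$. So $W_{kl}$ is $(d\mu/2)$-flat on $A$. By the second event, so is $W_{ij}$.

Fix a last pair for which the conditional probability of the three events is at least $1/4$. Take $P=W_{ij}$, and let $I$ consist of the classes other than $i$ and $j$. ■

### D.3. Counting approximate multiplicities

**Lemma 6** *For all integers $n\ge0$ and $q\ge1$ and every $\epsilon>0$, there is $E>0$ with the following property. Let $P\ne0$ have $n$ variables and degree at most $e\le D$, where $D\ge1$. Then each $z\in\{1,\dots,q\}^n$ can be assigned a multi-index $\alpha(z)$ such that*
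$$|P[\alpha(z);z]|\ge E^{-D}\|P\|,\qquad\mathbb E_z|\alpha(z)|\le e/q+\epsilon D,$$
*where $z$ is uniform.*

**Proof** We use repeatedly that shifting the variables by at most $q$ multiplies the norm by at most $(q+1)^D$.

First, let $p\ne0$ be univariate of degree at most $D$, with $\nu$ complex roots at distance less than $1/2$ from $a\in\{1,\dots,q\}$. We show that
$$\max_{i\le\nu}|p[i;a]|\ge(48(q+1))^{-D}\|p\|.\tag{7}$$
Write $p(a+x)=p_0(x)p_1(x)$, where $p_0$ is monic and collects these $\nu$ roots. The roots of $p_1$ have modulus at least $1/2$. Hence $\|p(a+\cdot)\|\le3^D|p_1(0)|$, and $|p_1|\ge2^{-D}|p_1(0)|$ on $|x|\le1/4$. By Cauchy's estimate, the Taylor coefficients of $1/p_1$ up to order $D$ are at most $8^D/|p_1(0)|$. The coefficient of $x^\nu$ in $p(a+x)/p_1(x)$ is one and is a sum of at most $2^D$ products, which gives (7).

We now induct on $n$, the case $n=0$ being trivial. Let $E_1$ be the constant for $n-1$ and $\epsilon/2$. Write $P=\sum_jP_jx^j$, where $x$ is the last variable. For a large constant $R$, let $j_0$ maximize $\|P_j\|R^j$. Then
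$$\|P_{j_0}\|\ge(2R)^{-D}\|P\|,\qquad\|P_j\|\le R^{j_0-j}\|P_{j_0}\|.$$
The induction hypothesis, applied to $P_{j_0}$, gives multi-indices $\alpha'(z')$ of mean size at most $(e-j_0)/q+\epsilon D/2$.

Fix $z'$, and split $\sum_jP_j[\alpha'(z');z']\,x^j$ as $p+\tilde p$, where $p$ has the terms of degree at most $j_0+\epsilon D/2$. Then
$$\|p\|\ge E_1^{-D}\|P_{j_0}\|,\qquad\|\tilde p\|\le D(q+1)^DR^{-\epsilon D/2}\|P_{j_0}\|.$$
For each $a$, let $i(a)$ attain the maximum in (7). The $q$ discs are disjoint, so $\sum_ai(a)\le j_0+\epsilon D/2$. If $R$ is large in terms of $q$, $\epsilon$, and $E_1$, then $|\tilde p[i(a);a]|\le\frac12|p[i(a);a]|$. The choice $\alpha(z',a)=(\alpha'(z'),i(a))$ has both required properties. ■

### D.4. Completion of the proof

Suppose first that $M\le70d$. If $m=1$, the result is Theorem 3. If $m\ge2$, Lemma 4 with $A$ the set of all classes gives $D\ge(m-1)\mu\ge m\mu/2$. This suffices, since $M/d\le70$ and $\mu\ge cL/\log d$.

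Now let $M>70d$, and take $P$ and $I$ from Lemma 5. Set $q=\lfloor(M-2)/(64d)\rfloor\ge M/(140d)$. Apply Lemma 6 to $P$, with $\epsilon=1/q$. For uniform $z\in\{1,\dots,q\}^M$, this gives $|P[\alpha(z);z]|\gtrsim1$ and $\mathbb E|\alpha(z)|\le2D/q$.

For each $a\le q$, let $A_a=\{k\in I:z_k=a\}$. Its size is binomial with mean at least $64d$, and so is at least $32d$ with probability at least $1/2$. Given its size, $A_a$ is a uniform subset of $I$. Hence $P$ is $(d\mu/2)$-flat on $A_a$ with probability at least $1/8$.

Whenever this happens, $\sum_{k\in A_a}\alpha_k(z)>d\mu/2$, because $z$ is constant on $A_a$. The sets $A_a$ are disjoint, so
$$\frac{2D}{q}\ge\mathbb E|\alpha(z)|\ge\frac q8\cdot\frac{d\mu}{2}.$$
Therefore $D\ge q^2d\mu/32\ge cM^2L/(d\log d)$, which proves the theorem since $m<M$. ■
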